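# Linear Programming for the Minimum Weighted Paired-Dominating Set Problem Beyond Trees: A Forbidden Induced Subgraph Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tural and Arı gave a linear programming relaxation of the minimum weighted paired-dominating set problem (MW-PDSP) that is integral in trees. We determine the largest hereditary graph class in which this relaxation is integral. It consists of the graphs with no induced cycle of length other than four, no induced domino, and no induced copy of one graph on twelve vertices. We then strengthen the relaxation with blossom inequalities and sharper domination inequalities. The new relaxation is integral for all induced subgraphs without isolated vertices if and only if the graph has no hole and contains none of fifteen explicit graphs as an induced subgraph. In particular, it describes the convex hull of the feasible solutions in block graphs and in complete multipartite graphs. Finally, we show that the MW-PDSP with rational vertex and edge weights is solvable in polynomial time in all distance-hereditary graphs, although neither relaxation is always integral there.

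**Keywords:** paired-domination, integer programming, linear programming, matching polytope, balanced matrix, distance-hereditary graph

## 1. Introduction

Domination problems model the placement of facilities or guards so that every site of a network has one nearby [1]. This paper concerns paired-domination, and asks in which graphs it can be solved by a natural linear program.

Let $G=(V,E)$ be a finite simple graph. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of a vertex $v$, and $E(v)$ for the set of edges incident to $v$. For a vector $z$ and a set $A$ of indices, $z(A)=\sum_{a\in A}z_a$. An edge *lies in* a subgraph if both of its ends belong to that subgraph. A *block* is a maximal connected subgraph without a cut vertex, and a *block graph* is a graph whose blocks are complete. A *hole* is an induced cycle of length at least five. A graph is *distance-hereditary* if its connected induced subgraphs preserve distances. A graph class is *hereditary* if it is closed under taking induced subgraphs.

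A set $S\subseteq V$ *dominates* $U\subseteq V$ if each vertex of $U$ is in $S$ or has a neighbor in $S$. A matching $M$ is *dominating* if the set $V(M)$ of vertices it covers dominates $V$. The sets $V(M)$ arising in this way are the *paired-dominating sets* of Haynes and Slater [2], who used them to model guards working in adjacent pairs. Such sets exist exactly when $G$ has no isolated vertex. Given vertex weights $w_v$ and edge weights $\alpha_e$, the MW-PDSP asks for a dominating matching $M$ minimizing
$$w(V(M))+\alpha(M).$$
As in the integer programs of [3], only the edges used for pairing are charged.

Most exact results on paired-domination are algorithmic. A smallest paired-dominating set can be found in linear time in trees [4]. With vertex weights, linear time algorithms are known for trees [5] and block graphs [6]. Without weights, the problem was solved in distance-hereditary graphs in quadratic time by Lin, Ku and Hsu [7], and in linear time by Mu and Lin [8].

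On the polyhedral side, Farber [9] used totally balanced matrices for ordinary domination, Bouchakour and Mahjoub [10] decomposed the dominating set polytope at cut vertices, and Tural [11] described the maximal matching polytope of a tree. The closest work is the draft of Tural and Arı [3]. They introduce edge weights and a formulation called (IP-PD-2), and their main theorem states that its linear programming (LP) relaxation is integral in trees. We know of no extension of that theorem to a larger class.

We extend it as far as is possible within hereditary classes, both for a stronger formulation (Theorem 2.3) and for the original one (Theorem 2.4). Both classes have unbounded treewidth, and our proofs do not use the result for trees. The two classes consist of distance-hereditary graphs. In Section 3 we solve the MW-PDSP in polynomial time in every distance-hereditary graph, which extends the polynomial solvability results of [3, 6, 7, 8] to this class with both kinds of weights.

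## 2. Integer Programming and Paired-domination in Hereditary Graph Classes

Let $x_v$ indicate that vertex $v$ is selected and $y_e$ that edge $e$ is used for pairing. The formulation of [3] is

$$
\begin{array}{llll}
\text{(IP-PD-2)}&\text{minimize}& \sum_{v\in V}w_vx_v+\sum_{e\in E}\alpha_ey_e&\\
&\text{s.t.}& x(N(v))\ge 1,\quad v\in V,&(1)\\
&& x_v=y(E(v)),\quad v\in V,&(2)\\
&& x\in\{0,1\}^V,\ y\in\{0,1\}^E.&(3)
\end{array}
$$

Let $P_2(G)$ be the polytope obtained by relaxing (3) to bounds between 0 and 1.

Let $D(v)$ be the set of edges with an end in $N(v)$, or equivalently with an end in $N[v]$. These are the edges that dominate $v$ in the sense of edge-vertex domination [12]. A matching is dominating exactly when it meets every $D(v)$. We define (IP-PD-3) by replacing (1) with

$$y(D(v))\ge 1,\qquad v\in V,\tag{4}$$

$$y(E(G[U]))\le \frac{|U|-1}{2},\qquad U\subseteq V,\ |U|\text{ odd},\tag{5}$$

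and we denote its LP relaxation by $P_3(G)$. Since (2) determines $x$, we regard both polytopes as subsets of $\mathbb R^E$. By Edmonds' theorem [13], $P_3(G)$ is the set of points of the matching polytope that satisfy (4).

**Proposition 2.1.** *We have $P_3(G)\subseteq P_2(G)$, with equality if $G$ is bipartite. The integral points of either polytope are the incidence vectors of the dominating matchings.*

*Proof.* By (2), $x(N(v))=y(D(v))+y(E(G[N(v)]))$. Hence (4) implies (1), and the two coincide in bipartite graphs. In bipartite graphs, (5) follows from $y\geq0$ and $y(E(v))\le 1$. The last assertion is immediate. □

The inclusion can be strict. For a triangle, the vector with all $y_e=1/2$ is in $P_2$ but violates (5).

We now describe the obstructions. Attaching a *short tail* at a vertex $a$ means adding new vertices $b,c$, the edges $ab,bc$, and optionally the edge $ac$. Attaching a *long tail* at a vertex $v$ means adding a new vertex $p$ adjacent to $v$ and then a short tail at $p$. Let $\mathcal F$ consist of the following graphs.

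- **(F1)** The cycles of length at least five.
- **(F2)** The *domino*, with vertices $a_1,a_2,a_3,b_1,b_2,b_3$ and edges $a_ib_j$ for $|i-j|\le1$.
- **(F3)** A cycle $vu_1abu_2$ with at least one chord, but no chord incident to $v$. There are four such graphs, including the house and the gem.
- **(F4)** A cycle $v_1av_2t$ with a short tail at $a$ and long tails at $v_1$ and $v_2$. There are six such graphs.
- **(F5)** The complete tripartite graph with parts $\{a_i,t_i\}$, $i=1,2,3$, with a short tail at each $a_i$. There are four such graphs.

Thus $\mathcal F$ consists of the holes and fifteen other graphs. Let $F^*$ be the graph in (F4) with no optional edge. It is a 4-cycle with pendant paths of lengths $3,2,3$ at three consecutive vertices.

**Proposition 2.2.** *If $H\in\mathcal F$, then $P_3(H)$ is not integral.*

*Proof.* We give a point $y\in P_3(H)$ and an odd cyclic sequence of edges of value $1/2$ with the following property. Any two consecutive edges of the sequence are exactly the edges of positive value in some set $E(v)$ or $D(v)$. If $y$ were a convex combination of dominating matchings, each of these matchings would contain exactly one of any two consecutive edges. This is impossible for an odd sequence.

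Unspecified values below are zero. In every case the support of $y$ is a forest and $y(E(v))\le1$ for all $v$, so (5) holds.

(F1) Let the edges be $e_0,\dots,e_{n-1}$ in cyclic order. The sets $D(v)$ are the sets of four consecutive edges. Give the value 0 to $e_1$ and $e_3$, and also to $e_5$ if $n$ is even. Give the value $1/2$ to the other edges, whose number is odd. No two zero edges are adjacent, so (4) holds. Two successive positive edges either share a vertex or are the only positive edges among some four consecutive edges.

(F2) Give the value $1/2$ to $a_2b_1,a_2b_3,a_1b_2$. Use the sets $E(a_2),D(a_3),D(a_1)$.

(F3) Give the value $1/2$ to $u_1a,ab,bu_2$. Use $E(a),E(b),D(v)$.

(F4) Let the tails be $b,c$ at $a$ and $p_i,q_i,r_i$ at $v_i$. Give the value $1/2$ to $ab,bc,v_1p_1,v_2p_2$ and the value 1 to $q_1r_1,q_2r_2$. Use the sequence $ab,v_1p_1,v_2p_2$ and the sets $D(v_1),D(t),D(v_2)$.

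(F5) Let the tail at $a_i$ be $b_i,c_i$. Give the value $1/2$ to all edges $a_ib_i$ and $b_ic_i$. Use the sequence $a_1b_1,a_2b_2,a_3b_3$ and the sets $D(t_3),D(t_1),D(t_2)$.

In the last four cases, each vertex $z$ either has $D(z)$ among the listed sets or belongs to $N[u]$ for some $u$ with $y(E(u))=1$. Hence (4) holds. □

Our main theorem says that there are no other obstructions.

**Theorem 2.3.** *The polytope $P_3(H)$ is integral for every induced subgraph $H$ of $G$ without isolated vertices if and only if $G$ has no induced subgraph in $\mathcal F$.*

For the original formulation we obtain the following.

**Theorem 2.4.** *The polytope $P_2(H)$ is integral for every induced subgraph $H$ of $G$ without isolated vertices if and only if $G$ has no induced cycle of length other than four, no induced domino, and no induced $F^*$.*

Trees satisfy the condition of Theorem 2.4, so it contains the main theorem of [3]. Every member of $\mathcal F$ has a block that is not complete, and has an edge together with a vertex adjacent to neither of its ends. Hence Theorem 2.3 applies to all block graphs and all complete multipartite graphs.

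The proof uses the following known results. Here $\mathrm{STAB}(\Gamma)$ is the convex hull of the incidence vectors of the stable sets of a graph $\Gamma$.

- **Chvátal [14].** Suppose $\Gamma=\Gamma_1\cup\Gamma_2$, where $\Gamma_1\cap\Gamma_2$ is complete or empty. Then a vector is in $\mathrm{STAB}(\Gamma)$ if and only if its restrictions are in $\mathrm{STAB}(\Gamma_1)$ and $\mathrm{STAB}(\Gamma_2)$.
- **Berge [15]; Fulkerson, Hoffman and Oppenheim [16].** A 0/1 matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and each column. If $A$ is balanced and has no zero column, then $\{z\ge0:Az\le\mathbf 1\}$ is an integral polytope.
- **Bandelt and Mulder [17].** A graph is distance-hereditary if and only if it has no hole and no induced house, gem or domino.
- **Olariu [18].** A connected graph with no induced paw (a triangle with a pendant edge) is triangle-free or complete multipartite.

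In the claims that follow, $G$ is connected, has at least two vertices, and has no induced subgraph in $\mathcal F$. It has two properties that we use repeatedly.

**(R1)** There is no 5-cycle $vu_1abu_2$ in which $v$ is adjacent to neither $a$ nor $b$.

**(R2)** If two nonadjacent vertices have a common neighbor, then they have one in every connected induced subgraph containing them.

Property (R1) follows from (F1) and (F3). Property (R2) holds because $G$ is distance-hereditary by [17].

**Claim 2.5.** *Every block of $G$ is bipartite or complete multipartite.*

*Proof of Claim 2.5.* Suppose a block $B$ contains an induced paw, with triangle $abu_2$ and pendant edge $u_2v$. Since $B-u_2$ is connected, (R2) gives a common neighbor $u_1\neq u_2$ of $v$ and $a$. The cycle $vu_1abu_2$ violates (R1). By [18], $B$ is therefore complete multipartite or triangle-free. In the latter case it is bipartite, since it has no hole. □

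Fix an extreme point $\bar y$ of $P_3(G)$. Call a vertex $v$ *tight* if $\bar y(D(v))=1$. The *rows of $v$* are the set $E(v)$ and, if $v$ is tight, the set $D(v)$. Every row $L$ satisfies $\bar y(L)\le1$. Two edges *conflict* if some row contains both. Let $\Gamma$ be the graph on $E$ in which conflicting edges are adjacent.

We will show that $\bar y\in\mathrm{STAB}(\Gamma)$. Suppose not, and choose an inclusionwise minimal $W\subseteq E$ such that
$$\bar y|_W\notin\mathrm{STAB}(\Gamma[W]).\tag{6}$$

**Claim 2.6.** *The following hold.*

*(a) No row contains $W$.*

*(b) For every row $L$, the graph $\Gamma[W\setminus L]$ is connected.*

*(c) No row contains an edge $e\in W$ together with all edges of $W$ that conflict with $e$.*

*(d) If $t$ is tight and some edge of $W$ is in $D(t)\setminus D(z)$, then $z$ has a neighbor outside $N[t]$.*

*Proof of Claim 2.6.* If a row contained $W$, then $\Gamma[W]$ would be complete with $\bar y(W)\le1$, contradicting (6). This proves (a).

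By the minimality of $W$ and Chvátal's theorem, deleting a clique, possibly empty, cannot leave $\Gamma[W]$ disconnected. This proves (b). If a row $L$ violated (c), deleting the clique $(W\cap L)\setminus\{e\}$ would separate $e$ from the nonempty set $W\setminus L$.

Minimality also gives $\bar y_e>0$ for all $e\in W$. If $N(z)\subseteq N[t]$ in (d), then $D(z)\subseteq D(t)$, and $D(z)$ omits an edge of $D(t)$ of positive value. Thus $\bar y(D(z))<1$, contradicting (4). □

**Claim 2.7.** *There is a block $B$ such that every edge of $W$ has an end in $B$. Any two conflicting edges of $W$ belong to a common row of a vertex of $B$.*

*Proof of Claim 2.7.* Fix a vertex $v$. Put $L_v=D(v)$ if $v$ is tight and $L_v=E(v)$ otherwise. For $u\ne v$, every edge of $D(u)\setminus E(v)$ lies in the component of $G-v$ containing $u$. Hence edges lying in different components of $G-v$ can conflict only if both belong to $L_v$.

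By Claim 2.6(a) and (b), the edges of $W\setminus L_v$ lie in a single component $C_v$ of $G-v$. If an edge $e\in W$ lay in another component, then $L_v$ would contain $e$ and every edge of $W$ conflicting with it, contrary to Claim 2.6(c). So all edges of $W\setminus E(v)$ lie in $C_v$.

Consider the tree whose nodes are the blocks and the cut vertices of $G$. Orient the edge between a cut vertex $v$ and a block $B'$ toward $B'$ if $B'$ meets $C_v$, and toward $v$ otherwise. This oriented tree has a sink. Every cut vertex has an outgoing edge, so the sink is a block $B$. An edge with no end in $B$ lies in a component of $G-v$ disjoint from $B$, for some cut vertex $v$ of $B$. That component is not $C_v$, so the edge is not in $W$.

Finally, each component of $G-V(B)$ has exactly one neighbor in $B$. If $u$ belongs to such a component and $v$ is that neighbor, then
$$W\cap D(u)\subseteq E(v).\tag{7}$$
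This proves the second assertion. □

The next claim is where the graphs (F4) are used.

**Claim 2.8.** *Let $v_1,v_2$ be distinct nonadjacent tight vertices with $X=N(v_1)\cap N(v_2)\ne\emptyset$. Let $C_i$ be the component of $G-X$ containing $v_i$.*

*(a) We have $C_1\ne C_2$, and each vertex of $C_1\cup C_2$ is adjacent to all or none of $X$.*

*(b) Let $t\in X$ be tight. Suppose that for $i=1,2$, each of $D(v_i)$ and $D(t)$ contains an edge of $W$ lying in $C_i$. Then every edge of $W$ with an end in $X$ belongs to $D(t)$.*

*Proof of Claim 2.8.* (a) Property (R2) gives $C_1\neq C_2$. Suppose $u\in C_1$ has a neighbor in $X$, and let $t\in X$. The subgraph induced by $C_1\cup\{t,v_2\}$ is connected, and $t$ is the only neighbor of $v_2$ in it. Applying (R2) to $u$ and $v_2$ shows that $u$ is adjacent to $t$. The argument for $C_2$ is the same.

(b) Suppose $e=ab\in W\setminus D(t)$ with $a\in X$. Then $a,b\notin N[t]$, so $v_1av_2t$ is an induced 4-cycle. We construct the three tails of a graph in (F4).

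By (a), $b\notin C_1\cup C_2$. Also $b\notin X$, since otherwise the cycle $tv_1abv_2$ violates (R1). So $b$ belongs to a third component $C_0$ of $G-X$. The set $D(b)$ contains no edge lying in $C_1$, whereas $W\cap D(v_1)$ does. By Claim 2.6(d), $b$ has a neighbor $c\notin N[v_1]$, and thus $c\in C_0$. The vertex $c$ is not adjacent to $t$, since otherwise $tv_1abc$ violates (R1). Hence $b,c$ form a short tail at $a$.

Fix $i\in\{1,2\}$, and let $Y$ be the set of vertices of $C_i$ not adjacent to $t$. By (a), each $z\in Y$ has $N(z)\subseteq C_i$. Therefore $D(z)$ contains neither the edge $e\in D(v_i)$ nor any edge lying in $C_{3-i}$. Applying Claim 2.6(d) to $v_i$ and to $t$ gives:

> Every vertex of $Y$ has a neighbor in $C_i\setminus N[v_i]$ and a neighbor in $Y$.

Since an edge of $D(v_i)$ lies in $C_i$, the vertex $v_i$ has a neighbor $p\in C_i$. We have $p\in Y$, since otherwise $v_{3-i}\,a\,v_i\,p\,t$ violates (R1). Choose a neighbor $q\in Y$ of $p$, and a neighbor $r\in C_i\setminus N[v_i]$ of $q$. Then $r\in Y$, since otherwise $tv_ipqr$ violates (R1).

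If $q$ is not adjacent to $v_i$, then $p,q,r$ form a long tail at $v_i$. If $q$ is adjacent to $v_i$, choose a neighbor $s\in C_i\setminus N[v_i]$ of $r$. Then $s\in Y$, since otherwise $tv_iqrs$ violates (R1), and $q,r,s$ form a long tail at $v_i$.

The three tails lie in different components of $G-X$. The long tails have no neighbor in $X$, and the short tail has no neighbor among $v_1,v_2,t$. Together with the 4-cycle they induce a graph in (F4), a contradiction. □

**Claim 2.9.** *The block $B$ is not bipartite.*

*Proof of Claim 2.9.* Suppose it is. Let $A$ be the incidence matrix of the rows of the vertices of $B$ against the edges of $W$. By Claim 2.7, $A$ has no zero column, and the integral points of $\{z\ge0:Az\le\mathbf1\}$ are the stable sets of $\Gamma[W]$. This polytope contains $\bar y|_W$, so by (6) the matrix $A$ is not balanced.

Consequently there are an odd $k\ge3$, rows $L_1,\dots,L_k$ of vertices of $B$, and edges $e_1,\dots,e_k\in W$ such that $e_j$ belongs to $L_j$ and $L_{j+1}$ and to no other of these rows. Here $L_{k+1}=L_1$.

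Color $B$ properly with two colors. Give each vertex outside $B$ that has a neighbor in $B$ the color opposite to that of this unique neighbor. Every edge of $W$ then has one end of each color. Each $L_j$ is the set of edges meeting a monochromatic set $S_j$, of the form $\{v\}$ or $N(v)$. Since $k$ is odd, we may assume that $S_1$ and $S_k$ have the same color.

It follows that $e_k$ has an end in $X=S_1\cap S_k$. The edges $e_1$ and $e_{k-1}$ show that neither of $S_1,S_k$ contains the other, so neither is a singleton. Thus $S_1=N(v_1)$ and $S_k=N(v_2)$ for distinct tight vertices $v_1,v_2$ of $B$. They have the same color, so they are nonadjacent. We use the notation of Claim 2.8.

An edge with an end in $X$ belongs to both $L_1$ and $L_k$. Hence each of $e_1,\dots,e_{k-1}$ lies in a component of $G-X$. In particular, $e_1\in D(v_1)$ lies in $C_1$ and $e_{k-1}\in D(v_2)$ lies in $C_2$.

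A row containing edges that lie in two different components of $G-X$ must be $D(t)$ for a tight vertex $t\in X$. Let $j$ be the first index for which $e_j$ does not lie in $C_1$. Then $2\le j\le k-1$ and $L_j=D(t)$ for such a vertex $t$. This row contains $e_{j-1}$, which lies in $C_1$, and it does not contain $e_k$.

The same argument, run backward from $e_{k-1}$, gives an edge of $W$ that lies in $C_2$ and belongs to $D(t')$ for some $t'\in X$. By Claim 2.8(a), this edge also belongs to $D(t)$. Now Claim 2.8(b) gives $e_k\in D(t)$, a contradiction. □

**Claim 2.10.** *The block $B$ is not complete multipartite.*

*Proof of Claim 2.10.* Suppose it is. For $u\in V(B)$, let $Z_u$ be the set of edges of $W$ joining $u$ to a vertex outside $B$. Call $u$ *loaded* if $Z_u\ne\emptyset$. If $v$ belongs to the part $V'$ of $B$, then
$$W\setminus D(v)=\bigcup_{u\in V'\setminus\{v\}}Z_u.\tag{8}$$
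By Claim 2.6(a), every tight vertex of $B$ therefore has a loaded vertex other than itself in its part. Call a part *active* if it contains a tight vertex. We distinguish four cases, using Claim 2.7 to restrict attention to the rows of vertices of $B$.

*No part is active.* The stable sets of $\Gamma[W]$ are then the matchings contained in $W$. Since $\bar y$ is in the matching polytope, this contradicts (6).

*Exactly one part is active.* Take a loaded vertex $u$ in this part and an edge $e\in Z_u$. By (8), the only rows containing $e$ are $E(u)$ and possibly $D(u)$. These are nested, contradicting Claim 2.6(c).

*Exactly two parts $V_1,V_2$ are active.* Suppose first that $V_1$ has two vertices $v_1,v_2$ that are both tight and loaded. Their common neighborhood is $X=V(B)\setminus V_1$. Choose a tight $t\in V_2$ and a loaded $a\in V_2\setminus\{t\}$. An edge of $Z_{v_i}$ lies in the component $C_i$ of Claim 2.8 and belongs to $D(v_i)\cap D(t)$. An edge of $Z_a$ has an end in $X$ but is not in $D(t)$. This contradicts Claim 2.8(b).

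By symmetry, each of $V_1,V_2$ has at most one vertex that is both tight and loaded. It follows that $V_1$ has a loaded vertex $u$ that is not tight. Choose $e\in Z_u$, and choose a tight $v\in V_2$, loaded if possible. The rows containing $e$ are $E(u)$ and the sets $D(v')$ with $v'\in V_2$ tight. We have $E(u)\subseteq D(v)$. Every tight $v'\in V_2\setminus\{v\}$ is unloaded, so (8) gives $W\cap D(v')\subseteq D(v)$. Thus the row $D(v)$ violates Claim 2.6(c).

*At least three parts are active.* In three of them choose a tight vertex $t_i$, a loaded vertex $a_i\ne t_i$, and an edge $a_ib_i\in Z_{a_i}$, for $i=1,2,3$. Whenever $\{i,j,k\}=\{1,2,3\}$, the edge $a_jb_j$ belongs to $D(t_k)$, and by (7) it does not belong to $D(b_i)$. By Claim 2.6(d), $b_i$ has a neighbor $c_i\notin N[t_k]$, so $c_i\ne a_i$. The edge $b_ic_i$ lies in a component of $G-V(B)$ whose only neighbor in $B$ is $a_i$. Hence the twelve vertices $a_i,t_i,b_i,c_i$ induce a graph in (F5), a contradiction. □

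**Proof of Theorem 2.3.** Necessity is Proposition 2.2. For sufficiency, the forbidden subgraph condition is hereditary, and $P_3$ of a graph is the product of the polytopes of its components. So it suffices to consider the connected graph $G$ and the extreme point $\bar y$ fixed above.

Claims 2.9 and 2.10 together contradict Claim 2.5. Hence no set $W$ satisfies (6), and
$$\bar y=\sum_j\lambda_j\chi^{M_j},\qquad \lambda_j>0,\quad \sum_j\lambda_j=1,$$
where $\chi^{M_j}$ is the incidence vector of a stable set $M_j$ of $\Gamma$. Each $M_j$ is a matching. If $v$ is tight, each $M_j$ has at most one edge in $D(v)$, and hence exactly one, because $\bar y(D(v))=1$.

For small $\varepsilon>0$, the points $\bar y+\varepsilon(\chi^{M_j}-\bar y)$ therefore lie in the matching polytope and satisfy (4). They belong to $P_3(G)$, and $\bar y$ is their convex combination with coefficients $\lambda_j$. Since $\bar y$ is extreme, $\bar y=\chi^{M_j}$ for every $j$. □

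**Proof of Theorem 2.4.** By Proposition 2.1, if $P_2(H)$ is integral, then $P_3(H)=P_2(H)$ is integral. So the triangle, the holes, the domino and $F^*$ must all be excluded. Conversely, a graph with none of these as an induced subgraph is bipartite. It has no induced subgraph in $\mathcal F$, because all other members of $\mathcal F$ contain a triangle. Now apply Proposition 2.1 and Theorem 2.3. □

The requirement on all induced subgraphs cannot be dropped from these theorems. If a pendant vertex is attached to every vertex of an arbitrary graph, then $P_3$ of the resulting graph is a face of its matching polytope, and so is integral. Thus integrality for a single graph excludes no induced subgraph. For $P_2$, the same construction applies to every bipartite graph.

## 3. Integer Programming and Paired-domination in Distance-Hereditary Graphs

The graphs in (F4) and (F5) are distance-hereditary, so neither relaxation is integral throughout this class. The optimization problem nevertheless remains tractable.

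**Theorem 3.1.** *The MW-PDSP with arbitrary rational vertex and edge weights can be solved in polynomial time in distance-hereditary graphs without isolated vertices.*

We use two further known results. The first is due to Edmonds and Johnson [19]; see also [20, Chapter 36]. An integer program
$$\min\{c^Tz: Az=b,\ \ell\le z\le u,\ z\text{ integral}\}$$
is solvable in polynomial time if $A$ is integral and the absolute values in each column of $A$ sum to at most two.

The second is the decomposition tree of Chang, Hsieh and Chen [21], which can be computed in linear time for a distance-hereditary graph $G$; see also [8]. It is a rooted binary tree. Each node $t$ has an induced subgraph $G_t=(V_t,E_t)$ and a nonempty *twin set* $T_t\subseteq V_t$, and the graph at the root is $G$. At a leaf, $V_t=T_t$ is a single vertex. At a node with children $l,r$, the set $V_t$ is the disjoint union of $V_l$ and $V_r$, and one of the following holds.

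- *False twin:* there are no edges between $V_l$ and $V_r$, and $T_t=T_l\cup T_r$.
- *True twin:* the edges between $V_l$ and $V_r$ are all the pairs with one end in $T_l$ and the other in $T_r$, and $T_t=T_l\cup T_r$.
- *Attachment:* the edges are as for a true twin, and $T_t=T_l$.

Put $c_{uv}=\alpha_{uv}+w_u+w_v$, so that a matching $M$ costs $c(M)$. A matching of $G_t$ has *type* 1 if it covers a vertex of $T_t$, and type 0 otherwise. For $\sigma\in\{0,1\}$, define:

- $f_t^\sigma$, the least cost of a dominating matching of $G_t$ of type $\sigma$;
- $g_t^\sigma$, the least cost of a matching $M$ of $G_t$ of type $\sigma$ such that $V(M)$ dominates $V_t\setminus T_t$.

A minimum over the empty set is $\infty$. Put $f_t=\min_\sigma f_t^\sigma$ and $g_t=\min_\sigma g_t^\sigma$. No vertex of $V_t\setminus T_t$ is isolated in $G_t$, so any maximal matching shows that $g_t$ is finite. For an attachment node $s$ with right child $r$, define the *penalty*
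$$\pi_s=f_r-g_r\in[0,\infty].$$

A *state* at $t$ is a pair $(M,S)$, where $M$ is a matching of $G_t$ and $V(M)\subseteq S\subseteq V(M)\cup T_t$. Its *trace* is $(V(M)\cap T_t,\ S\cap T_t)$. The state is *good* if $S$ dominates $V_t\setminus T_t$.

Partial solutions of this kind are used in [8], where only the number of unpaired vertices of $S$ matters. With edge weights their identity matters too, and there are exponentially many traces. We avoid enumerating them by replacing domination with penalties. Let
$$\phi_t(M,S)=c(M)+\sum_s\pi_s,$$
where the sum is over the attachment nodes $s$ of the subtree rooted at $t$, including $t$, for which $S\cap T_s=\emptyset$.

**Claim 3.2.** *For each node $t$ and each trace, the minimum of $\phi_t$ over all states with that trace equals the minimum of $c(M)$ over the good states with that trace.*

*Proof of Claim 3.2.* This is clear at a leaf. Let $t$ have children $l,r$. A state at $t$ restricts to states at $l$ and $r$, and is determined by these and by the set $J$ of its matching edges between $V_l$ and $V_r$. Call $J$ together with the two child traces the *pattern* of the state. Replacing a child state by another with the same trace gives a state at $t$ with the same pattern and the same trace.

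Suppose that $t$ is a twin node, or an attachment node with $S\cap T_l\neq\emptyset$. Then $\phi_t=c(J)+\phi_l+\phi_r$, and the state is good exactly when both child states are good. By induction, the two minima agree for each such pattern.

Now suppose that $t$ is an attachment node and $S\cap T_l=\emptyset$. Then $J=\emptyset$, and the state at $r$ is $(M_r,V(M_r))$ for an arbitrary matching $M_r$ of $G_r$. These are exactly the states at $r$ whose trace has equal coordinates, so by induction the least value of $\phi_r$ on them is $g_r$. We have $\phi_t=\phi_l+\phi_r+\pi_t$. The state at $t$ is good exactly when the state at $l$ is good and $M_r$ is a dominating matching of $G_r$. The least cost of such an $M_r$ is $f_r=g_r+\pi_t$. Induction at $l$ completes the proof. □

**Claim 3.3.** *Given the penalties in the subtree rooted at $t$, one can minimize $\phi_t(M,V(M))$ in polynomial time over the matchings $M$ of $G_t$. This remains true if $V(M)$ is required to meet, or to avoid, specified twin sets of this subtree.*

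*Proof of Claim 3.3.* Use binary variables $y_e$ for $e\in E_t$. For each node $s$ of the subtree, use integer variables $0\le u_s\le1$ and $0\le u'_s\le|T_s|-1$, and impose
$$
u_s+u'_s=
\begin{cases}
y(E(v)\cap E_t)&\text{if } s \text{ is the leaf of } v,\\
u_l+u'_l+u_r+u'_r&\text{if } s \text{ is a twin node with children } l,r,\\
u_l+u'_l&\text{if } s \text{ is an attachment node with left child } l.
\end{cases}
$$
These equations say that $y$ is the incidence vector of a matching $M$ and that $u_s+u'_s=|V(M)\cap T_s|$. In particular, $u_s$ can be set to 1 exactly when $V(M)$ meets $T_s$.

Minimize $c^Ty+\sum_s\pi_s(1-u_s)$, where the sum is over the attachment nodes with finite penalty, and fix $u_s=1$ whenever $\pi_s=\infty$. As the penalties are nonnegative, the optimum is the required minimum. Meeting $T_s$ is enforced by $u_s=1$, and avoiding it by $u_s=u'_s=0$. Every variable occurs in at most two equations, with coefficient $\pm1$, so the theorem of Edmonds and Johnson applies. □

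**Proof of Theorem 3.1.** Process the decomposition tree from the leaves upward. At a leaf, $g_t^0=0$ and $g_t^1=f_t^0=f_t^1=\infty$. At an internal node $t$, all required penalties are known from nodes already processed. Claims 3.2 and 3.3 then give $g_t^0$ and $g_t^1$.

Let $h^{ij}$ be the least cost of a dominating matching of $G_t$, where $i,j\in\{0,1\}$ record whether it covers a vertex of $T_l$ and of $T_r$, respectively. At a false twin node, $h^{ij}=f_l^i+f_r^j$. At the other nodes,
$$h^{00}=f_l^0+f_r^0,\qquad h^{10}=f_l^1+g_r^0,\qquad h^{01}=g_l^0+f_r^1,$$
since in these three cases no matching edge joins $V_l$ to $V_r$.

It remains to find $h^{11}$ at a true twin or attachment node. A matching $M$ covering vertices of both $T_l$ and $T_r$ is dominating exactly when $(M,V(M))$ is good. Whether a state has this form depends only on its pattern, and for these patterns the proof of Claim 3.2 gives equality of the two minima separately for each pattern. Hence $h^{11}$ is the minimum of $\phi_t(M,V(M))$ over the matchings covering vertices of both sets, which Claim 3.3 computes.

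Finally, $f_t^\sigma$ is the least $h^{ij}$ with $\max\{i,j\}=\sigma$ at a twin node, and the least $h^{ij}$ with $i=\sigma$ at an attachment node. The optimal value of the MW-PDSP is $f_t$ at the root.

We solve at most three integer programs per node. Every finite penalty is a difference of two matching costs, so all numbers have polynomial size. To recover an optimal matching, give each edge in turn a prohibitively large cost, and keep the change if the optimal value is unaffected. The edges whose costs remain unchanged form an optimal matching. □
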